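# Low-Order Moments Control the Entropy of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection pursuit and non-Gaussian component analysis (NGCA) measure how interesting a distribution is by its relative entropy with respect to the Gaussian. Their known efficiency guarantees assume something else, namely that a low-order moment differs from the Gaussian one. We show that for log-concave data a gap in entropy per coordinate forces such a gap in moments, at an order that does not depend on the dimension. If an isotropic log-concave vector in $\mathbb R^n$ has Gaussian moments up to order $r$, to within an inverse polynomial error, then its relative entropy is at most $Cn/r^{1/6}$.

It follows that there is a universal $r_0$ such that no convex body, in any dimension, has Gaussian moments up to order $r_0$. Every convex body therefore has a one-dimensional marginal whose relative entropy is at least $cn^{-C}$. We also obtain a polynomial time guarantee for NGCA with an arbitrary log-concave source and no moment assumption. The main tool is an improvement of the Gaussian logarithmic Sobolev inequality, by a factor of order $\sqrt r$, for distributions that match $r$ moments and have Lipschitz scores.

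## 1 Introduction

### 1.1 Motivation

In NGCA [BKS+06] we see samples of an isotropic vector $X=(Z,\tilde X)\in\Gamma\oplus\Gamma^\perp=\mathbb R^n$. The component $Z$ is standard Gaussian and independent of $\tilde X$, and the task is to find $\Gamma^\perp$. Goyal and Shetty [GS19] solve this in polynomial time by optimizing the entropy of one-dimensional marginals. They assume that $\tilde X$ is subgaussian and that each of its marginals differs from the Gaussian in one of its first $r$ moments. A central step of their analysis turns this moment gap into an entropy gap.

This paper is about the converse. The relative entropy $S(X)$ with respect to the Gaussian is the basic measure of structure in projection pursuit [Hub85], and moments have long served as a substitute for it [JS87, Com94].

> If a distribution in $\mathbb R^n$ has relative entropy $\delta n$, must this show up in a moment whose order depends only on $\delta$? Must it show up, at inverse polynomial size, in some one-dimensional marginal?

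For general distributions the answer to the first question is no (Appendix A). We study log-concave distributions, the class used in the first rigorous work on NGCA [VX11]. Here too there is reason for doubt. Most marginals of a log-concave vector are nearly Gaussian [Kla07], and quantitative solutions of the moment problem usually need a number of moments that grows with the dimension.

Convex bodies are a good test case. The uniform distribution on a convex body is never Gaussian, but that does not prevent it from having Gaussian moments up to order $r(n)\to\infty$. Such a body would be invisible to every method based on moments of bounded order.

### 1.2 Related Work

The guarantees for NGCA in [VX11, TV18, GS19] all assume a moment gap. Matching moments leads to statistical query lower bounds [DKS17], so it matters when a gap can be proved instead of assumed.

The closest result to ours is due to Bizeul and Klartag [BK26], who build on [KP23]; see also [CGMV26]. They show that under a *strongly* log-concave measure, Sobolev functions are approximated by polynomials at the Gaussian rate. Applied to the score, their theorem gives a bound of our type for strongly log-concave laws. The power of $r$ is better than ours, but the number of moments grows with the inverse of the curvature. As they point out, no such approximation theorem holds for all log-concave measures, even on the line. Like them, we follow a Rayleigh quotient along the Ornstein–Uhlenbeck flow. We have no curvature to make it monotone, and we control it by a different argument.

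**Entropy decay under moment conditions.** Matching moments is known to accelerate convergence along the flow at large times [LNP15, Fat21, CN22]. The constants in those bounds grow with the number of moments or depend on the distribution, so they do not make the entropy at time zero small. The logarithmic Sobolev inequality can also be improved under a Poincaré inequality [FIL16].

We use the Kannan–Lovász–Simonovits (KLS) inequality, recently proved in [BKL26] and [BaK26] after work of Song and Zhang. It enters only in Sections 8 and 10.

### 1.3 Our Contribution

Our main theorem (Theorem 11.1) says that an isotropic log-concave $X\in\mathbb R^n$ whose marginals have Gaussian moments up to order $r$, to within $c_rn^{-r}$, satisfies
$$S(X)\le C\,n\,r^{-1/6}.$$
The constant $C$ is universal, and we assume nothing about curvature, smoothness or tails beyond log-concavity. The factor $n$ is necessary, and the decay in $r$ cannot be faster than polynomial. The theorem has three consequences.

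1. **Projection pursuit sees the entropy.** If $S(X)\ge\delta n$, some one-dimensional marginal has relative entropy at least $c_\delta n^{-C/\delta^6}$.

2. **No convex body passes for a Gaussian** (Theorem 11.2). A universal number of moments separates every convex body from the Gaussian. This gives a polynomial lower bound to go with the central limit theorem for convex sets. Marginals on subspaces of dimension $(1/2+\alpha)n$ are also separated, by a number of moments depending only on $\alpha$. The constant $1/2$ is sharp.

3. **NGCA without a moment assumption** (Theorem 11.3). For any log-concave source and fixed $\delta$, a polynomial time algorithm finds a subspace nearly contained in $\Gamma^\perp$ and leaves behind at most $\delta$ relative entropy per dimension. For the uniform distribution on any convex body, it recovers at least a $1/2-O(\delta^{1/3})$ fraction of the hidden dimensions.

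We do not claim that the exponent $1/6$ is optimal. We also leave open whether more than half of the dimensions of an arbitrary convex body can be recovered from moments.

### 1.4 Organization of the Paper

Section 2 lists the facts we use, Section 3 gives the algorithm, and Section 4 outlines the proof. Sections 5 to 7 prove the improved logarithmic Sobolev inequality. Section 8 bounds the entropy lost at small times, Section 9 handles inexact moments, and Section 10 treats convex bodies. Section 11 proves the main results. Appendix A has the examples showing their limits.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$, and $\mathsf P_\Lambda$ for the orthogonal projection onto $\Lambda$. The standard Gaussian measure and its density are both denoted by $\gamma$, and $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$. The letters $G$ and $g$ denote a standard Gaussian vector and scalar, independent of everything else. Constants $c,C$ are universal, while $c_r,C_r$ depend only on $r$. A vector is *isotropic* if it has mean zero and identity covariance.

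If $X$ has density $\rho$, its entropy, Fisher information and relative entropy are
$$h(X)=-\int\rho\log\rho,\qquad I(X)=\int|\nabla\log\rho|^2\rho,\qquad S(X)=\int\rho\log\frac\rho\gamma .$$
For isotropic $X$ we have $S(X)=h(G)-h(X)$.

**Definition 2.1.** A random vector $X$ is *$(r,\theta)$-matching* if $|\mathbb E\langle u,X\rangle^j-\mathbb Eg^j|\le\theta$ for all unit vectors $u$ and all $j\le r$. It is *$r$-matching* if this holds with $\theta=0$. By polarization, this means that $\mathbb Ep(X)=\mathbb Ep(G)$ for all polynomials $p$ of degree at most $r$.

Let $X$ have moments of all orders. Put $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,G$, and let $\rho_t$ be its density for $t>0$. We call $w_t=\nabla\log(\rho_t/\gamma)$ the *score*, and set
$$J(t)=\mathbb E|w_t(X_t)|^2,\qquad D(t)=\mathbb E\|\nabla w_t(X_t)\|_F^2 .$$
For isotropic $X$ we have $J(t)=I(X_t)-n$. If $X$ is $r$-matching, so is $X_t$.

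**Fact 2.2** (see [BGL14, Chapter 5]). For $t>0$ we have $\partial_t\rho_t=\operatorname{div}(\rho_tw_t)$ and $J'=-2J-2D$. For $t\ge0$ we have $S(X_t)=\int_t^\infty J(s)\,ds$.

Log-concavity is preserved by linear maps and independent sums. Also, the logarithm of a convolution with $\mathcal N(0,\sigma^2\mathrm{Id})$ has Hessian at least $-\sigma^{-2}\mathrm{Id}$. Hence for log-concave $X$,
$$\|\nabla w_t(x)\|_{\rm op}\le(1-e^{-2t})^{-1}\qquad\text{for all }x. \tag{1}$$
If $X$ is also isotropic, then $\mathbb E|\langle u,X\rangle|^r\le C_r$ for unit vectors $u$.

**Theorem 2.3** (KLS inequality; [BKL26, Theorem 1.1]). If $X$ is isotropic and log-concave, then $\operatorname{Var}f(X)\le C\,\mathbb E|\nabla f(X)|^2$ for all locally Lipschitz, square integrable $f$.

Combining this with [CFP19, Theorem 4.1] gives the next statement, in which $W_2$ is the quadratic Wasserstein distance.

**Theorem 2.4.** If $Y_1,\dots,Y_m\in\mathbb R^n$ are i.i.d., isotropic and log-concave, then $W_2\big(m^{-1/2}\sum_iY_i,\,G\big)^2\le Cn/m$.

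**Theorem 2.5** (HWI inequality; [OV00], [Vil09, Corollary 20.13]). If $A,B$ have densities and finite second moments, then $h(B)\le h(A)+\sqrt{I(A)}\,W_2(A,B)$.

**Theorem 2.6** (the $H^{-1}$ inequality of [BK20], applied to $|y|^2$). If $Y\in\mathbb R^m$ is centered and log-concave, then
$$\operatorname{Var}|Y|^2\le4\sum_{i=1}^m\Big(\sup\big\{\mathbb E\,Y_i\varphi(Y):\ \mathbb E|\nabla\varphi(Y)|^2\le1\big\}\Big)^2 .$$

## 3 The Algorithm

The algorithm is the spectral method sketched in [GS19, Appendix A], with Hermite moments in place of cumulants. Only its guarantee is new. Define symmetric tensors $\mathsf H_j(x)$ by
$$e^{\langle s,x\rangle-|s|^2/2}=\sum_{j\ge0}\langle \mathsf H_j(x),s^{\otimes j}\rangle/j!\,.$$
Let $M(x)$ be the matrix with $n$ rows obtained by flattening each of $\mathsf H_1(x),\dots,\mathsf H_r(x)$ along its first index and placing the results side by side.

> **Algorithm 1.** *Input:* samples $X^{(1)},\dots,X^{(N)}$, an order $r$, a threshold $\tau$.
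>
> 1. Compute $\hat M=\frac1N\sum_iM(X^{(i)})$.
> 2. Return the span $V$ of the left singular vectors of $\hat M$ whose singular values exceed $\tau$.

With enough samples, $V$ is nearly orthogonal to $\Gamma$, and the data projected to $V^\perp$ have nearly Gaussian moments. The difficulty is to show that these data are close to Gaussian in entropy.

## 4 Proof Sketch

We split $S(X)=\int_0^\infty J$ at a time $t_0$ of order $r^{-1/2}$. Log-concavity bounds the early part by $Cnt_0^{1/3}$. The late part is controlled by the following statement.

**Theorem** (informal statement of Theorem 7.1). If $X$ is $r$-matching and its scores have Lipschitz constant $L\ll\sqrt r$, then $J$ decays exponentially at a rate of order $\sqrt r$.

Moment matching makes the score orthogonal to low-degree polynomials in $L^2(\rho_t)$. So it would suffice to approximate the score by such a polynomial. We can do that under $\gamma$, and we have to transfer the approximation to $\rho_t$. The two measures may be almost mutually singular. They are close in $W_2$, but polynomials are not Lipschitz, and their gradients along a transport path can be large.

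We transport $\rho_t$ to $\gamma$ along the flow itself, so that *every intermediate measure matches moments*. The velocity of this transport is $-w$. For a polynomial matrix $B$, moment matching gives the identity
$$\mathbb E|Bw|^2=-\mathbb E\operatorname{tr}(B^TB\,\nabla w).$$
The change of a polynomial map along the path is therefore controlled by the Schatten 4-norm of its Jacobian. That norm is itself a polynomial moment and can be computed under $\gamma$. We construct an approximation for which it is small.

**Lemma** (informal statement of Lemma 5.2). Under $\gamma$, a Lipschitz map has a polynomial approximation whose Jacobian obeys a dimension-free Schatten 4-norm bound.

Now suppose that $e^{2\kappa t}J(t)$ has an interior maximum, where $L\ll\kappa\ll\sqrt r$. At that time the score has Rayleigh quotient about $\kappa$, so a polynomial of degree $O(\kappa^2)$ approximates it under $\gamma$. Moreover, the remaining path has length only $\sqrt J/\kappa$, so the approximation survives the transfer. This contradicts orthogonality. All the errors are proportional to $\sqrt J$, which is why the dimension never appears.

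For convex bodies we need one more ingredient.

**Proposition** (informal statement of Proposition 10.2). If $X$ is uniform on an isotropic convex body and $S(X)=o(n)$, then $\operatorname{Var}|X|^2=o(n)$.

A body with Gaussian moments would have small entropy per coordinate by the main theorem. It would also have $\operatorname{Var}|X|^2=2n$. These two conclusions are incompatible.

## 5 Polynomial Approximation with a Controlled Jacobian

Let $\Pi_k$ be the projection in $L^2(\gamma)$ onto Hermite polynomials of degree $k$. For $\operatorname{Re}z\ge0$ let $T_z=\sum_ke^{-zk}\Pi_k$. These operators act entrywise on vectors and matrices. For a function $B$ with values in complex matrices, put
$$\|B\|_{(4)}=\Big(\int\operatorname{tr}\big[(B^*B)^2\big]\,d\gamma\Big)^{1/4}.$$
The first lemma is an instance of Stein's analyticity theorem [Ste70]. The use of analyticity to bound functions of the degree goes back to Pisier [Pis82]; see also [MN14].

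**Lemma 5.1.** If $|\arg z|\le\pi/4$, then $\|T_zB\|_{(4)}\le\|B\|_{(4)}$.

*Proof.* Fix $s>0$ and $|\phi|<\pi/2$. Consider the analytic family $\zeta\mapsto T_{s\exp(i\phi\zeta)}$ on the strip $0\le\operatorname{Re}\zeta\le1$. All its members are contractions of $L^2(\gamma)$ with the Frobenius norm. For $\operatorname{Re}\zeta=0$ the time is real and positive. The operator is then an average, so it contracts $L^\infty(\gamma)$ with the operator norm.

The complex interpolation space halfway between these two has norm $\|\cdot\|_{(4)}$. Stein's interpolation theorem at $\zeta=1/2$ gives the claim for $z=se^{i\phi/2}$. The boundary rays follow from continuity in $L^2$ and Fatou's lemma. ∎

**Lemma 5.2.** Let $F:\mathbb R^n\to\mathbb R^n$ be smooth and $L$-Lipschitz, and let $0<\eta\le1$. There is a polynomial map $Q$ of degree at most $d=\lceil5/\eta^2\rceil$ such that
$$\|F-Q\|_\gamma\le3\|F-T_\eta F\|_\gamma,\qquad\|\nabla Q\|_{(4)}\le4\big(L^2\|F\|_\gamma^2/\eta\big)^{1/4}.$$

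*Proof.* Let $m(k)=e^{-\eta k-\eta^2k^2}$ and $Q=\sum_{k=0}^dm(k)\,\Pi_kT_\eta F$.

Write $x=\eta k$. For $x\le1$ we have $1-e^{-2x-x^2}\le1-e^{-3x}\le3(1-e^{-x})$. For $x\ge1$, which includes all $k>d$, we have $1\le3(1-e^{-x})$. Comparing Hermite coefficients gives the first bound.

Let $B=\nabla T_\eta F=e^{-\eta}T_\eta\nabla F$. Then $\|B\|_{\rm op}\le L$ pointwise, and
$$\int\|B\|_F^2\,d\gamma=\sum_kke^{-2\eta k}\|\Pi_kF\|_\gamma^2\le\|F\|_\gamma^2/\eta .$$
Hence $\|B\|_{(4)}^4\le L^2\|F\|_\gamma^2/\eta$. Since $\nabla\Pi_k=\Pi_{k-1}\nabla$, we have $\nabla Q=\sum_{k=1}^dm(k)\Pi_{k-1}B$. It remains to show that this operator has norm at most $4$ for $\|\cdot\|_{(4)}$.

The Fourier transform of the Gaussian gives
$$m(k)=\frac1{2i\sqrt\pi\,\eta}\int_{\operatorname{Re}z=\eta}e^{-kz}\,e^{(z-\eta)^2/(4\eta^2)}\,dz .$$
If $|\operatorname{Im}z|=y\ge2\eta$ and $0\le\operatorname{Re}z\le y$, then $\operatorname{Re}[(z-\eta)^2]\le\eta^2-2\eta y$. We may therefore move the contour to the two rays $z=se^{\pm i\pi/4}$, $s\ge0$. On these rays the second factor has modulus $e^{1/4}e^{-s/(2\sqrt2\eta)}$.

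Thus $m(k)=\int e^{-kz}\,d\nu(z)$ for a complex measure $\nu$ on the rays, with total variation $2\sqrt2\,e^{1/4}/\sqrt\pi<3$. By Lemma 5.1, the operator
$$\sum_{k\ge1}m(k)\Pi_{k-1}=\int e^{-z}\,T_z\,d\nu(z)$$
has norm at most $3$.

To remove the terms with $k>d$, write $\Pi_k=\frac1{2\pi}\int_{-\pi}^\pi e^{k(\pi+iy)}T_{\pi+iy}\,dy$. By Lemma 5.1, $\Pi_k$ has norm at most $e^{\pi k}$. Since $\eta^2k\ge5$ for $k>d$, the removed terms have total norm at most $\sum_{k\ge1}e^{-(5-\pi)k}<1$. ∎

## 6 The Score of a Moment-Matching Distribution

In this section and the next, $X$ has moments of all orders and is $r$-matching with $r\ge4$. We assume that for some $t_0>0$ and $L\ge1$,
$$\|\nabla w_t(x)\|_{\rm op}\le L\qquad\text{for all }t\ge t_0,\ x\in\mathbb R^n. \tag{2}$$
We do not assume log-concavity.

**Lemma 6.1.** Let $t\ge t_0$.

(a) If $p$ is a polynomial of degree at most $r-1$, then $\mathbb E\,p(X_t)w_t(X_t)=0$.

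(b) If $B$ is a real matrix of polynomials of degree at most $r/4$, then
$$\|B(X_t)w_t(X_t)\|_2\le\|B\|_{(4)}\,D(t)^{1/4}.$$

*Proof.* Drop the index $t$. We have
$$\rho\,w_i=(\partial_i+x_i)\rho,\qquad\rho\,(\partial_jw_i+w_iw_j)=(\partial_j+x_j)(\partial_i+x_i)\rho .$$
The operators $\partial_i+x_i$ annihilate $\gamma$, so we may replace $\rho$ by $\rho-\gamma$ on the right. This is a Schwartz function, and it is orthogonal to all polynomials of degree at most $r$. Integration by parts gives (a). It also shows that the entries of $\nabla w+ww^T$ are orthogonal in $L^2(\rho)$ to polynomials of degree at most $r-2$.

The entries of $B^TB$ have degree at most $r/2\le r-2$. Therefore
$$\mathbb E|Bw|^2=\mathbb E\operatorname{tr}(B^TB\,ww^T)=-\mathbb E\operatorname{tr}(B^TB\,\nabla w)\le\big(\mathbb E\operatorname{tr}[(B^TB)^2]\big)^{1/2}D(t)^{1/2}.$$
The polynomial $\operatorname{tr}[(B^TB)^2]$ has degree at most $r$, so its expectation equals $\|B\|_{(4)}^4$. ∎

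We also need the asymptotic rate of decay. The constant in it plays no role later.

**Lemma 6.2.** As $t\to\infty$ we have $J(t)=O(e^{-(r+1)t})$, where the implied constant may depend on $n$, $r$, $L$ and the law of $X$.

*Proof.* Put $f_t(x)=\langle x,w_t(x)\rangle-\operatorname{div}w_t(x)$. Integration by parts gives $\int f_t\rho_t=J(t)$ and $\int f_t\,d\gamma=0$. The map $w_t$ is $L$-Lipschitz and has mean zero under $\rho_t$. So $|f_t(x)|=O(1+|x|^2)$ uniformly in $t\ge t_0$, and
$$J(t)=O\Big(\int(1+|x|^2)\,|\rho_t(x)-\gamma(x)|\,dx\Big).$$
Let $a=e^{-t}\le1/2$, and let $\varphi$ be the density of $\mathcal N(0,(1-a^2)\mathrm{Id})$. Then
$$\rho_t(x)-\gamma(x)=\mathbb E\varphi(x-aX)-\mathbb E\varphi(x-aG).$$
Expand $\varphi(x-ay)$ to order $r$ in $ay$. The polynomial terms cancel because $X$ is $r$-matching. The remainder is at most $|ay|^{r+1}\int_0^1\|\nabla^{r+1}\varphi(x-say)\|\,ds$. Its integral against $(1+|x|^2)\,dx$ is $O(a^{r+1}(1+|y|)^{r+3})$. Taking expectations over $y=X$ and $y=G$ proves the lemma. ∎

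## 7 An Improved Logarithmic Sobolev Inequality

The classical inequality says that $S(X_t)\le J(t)/2$. Under our assumptions the constant tends to zero with $r$.

**Theorem 7.1.** Let $X$ be as in Section 6, and suppose that $L\le10^{-7}\sqrt r$. Put $\kappa=\sqrt r/1000$. Then $J(t)\le e^{-2\kappa(t-t_0)}J(t_0)$ for all $t\ge t_0$. In particular,
$$S(X_{t_0})\le\frac{500}{\sqrt r}\,J(t_0).$$

*Proof.* The second claim follows from the first by Fact 2.2. Note that $L/\kappa\le10^{-4}$.

By Lemma 6.2, $e^{2\kappa t}J(t)\to0$ as $t\to\infty$. If the first claim fails, this function attains a positive maximum over $[t_0,\infty)$ at some $t>t_0$. Fix this $t$, and put $\lambda=\sqrt{J(t)}>0$ and $F=w_t$. At the maximum $J'(t)=-2\kappa J(t)$. So Fact 2.2 and maximality give, for all $s\ge0$,
$$D(t)\le\kappa\lambda^2,\qquad J(t+s)\le e^{-2\kappa s}\lambda^2,\qquad\int_s^\infty D(t+v)\,dv\le\tfrac12e^{-2\kappa s}\lambda^2. \tag{3}$$

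**Step 1: transport to the Gaussian.** We use the flow of [OV00, KM12]. Let $Z_0$ have density $\rho_t$, and solve
$$\frac{d}{ds}Z_s=-w_{t+s}(Z_s).$$
The velocity is smooth and Lipschitz in space. By the continuity equation in Fact 2.2, $Z_s$ has density $\rho_{t+s}$. By (3), the length of the path has $L^2$ norm at most $\int_0^\infty\sqrt{J(t+s)}\,ds\le\lambda/\kappa$. Hence $Z_s$ converges almost surely and in $L^2$ to a standard Gaussian vector $Z_\infty$, and
$$\|Z_0-Z_\infty\|_2\le\lambda/\kappa,\qquad\|F\|_\gamma\le\lambda+L\lambda/\kappa\le2\lambda. \tag{4}$$

**Step 2: the score is stable under Gaussian noise.** Put $\eta=1/(200\kappa)$. Let $(\mathsf B_s)$ be a Brownian motion independent of $Z_0$, and solve
$$dU_s=(F(U_s)-U_s)\,ds+\sqrt2\,d\mathsf B_s,\qquad dU'_s=-U'_s\,ds+\sqrt2\,d\mathsf B_s,$$
with $U_0=Z_0$ and $U_0'=Z_\infty$. Since $F(x)-x=\nabla\log\rho_t(x)$, the process $U$ is stationary and reversible with density $\rho_t$. The spectral theorem and the inequality $1-e^{-x}\le x$ give
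$$\mathbb E|F(U_\eta)-F(U_0)|^2\le2\eta D(t)\le\lambda^2/100 .$$
Subtracting the two equations gives
$$U_\eta-U'_\eta=e^{-\eta}(Z_0-Z_\infty)+\int_0^\eta e^{s-\eta}F(U_s)\,ds .$$
So $\|U_\eta-U_\eta'\|_2\le\lambda/\kappa+\eta\lambda\le2\lambda/\kappa$. Also $T_\eta F(U_0')=\mathbb E[F(U'_\eta)\mid U'_0]$. As $F$ is $L$-Lipschitz, we conclude that
$$\|F-T_\eta F\|_\gamma\le\|F(U_\eta')-F(U_0')\|_2\le\lambda/10+3L\lambda/\kappa .$$
Lemma 5.2 and (4) now provide a polynomial map $Q$ of degree at most $\lceil5/\eta^2\rceil=\lceil r/5\rceil$ with
$$\|F-Q\|_\gamma\le0.3\lambda+9L\lambda/\kappa,\qquad\|\nabla Q\|_{(4)}\le22\,(L^2\kappa\lambda^2)^{1/4}. \tag{5}$$

**Step 3: the polynomial is stable along the transport.** The Jacobian $\nabla Q$ has degree at most $r/5$. By the chain rule, Minkowski's inequality and Lemma 6.1(b),
$$\|Q(Z_0)-Q(Z_\infty)\|_2\le\int_0^\infty\|\nabla Q(Z_s)\,w_{t+s}(Z_s)\|_2\,ds\le\|\nabla Q\|_{(4)}\int_0^\infty D(t+s)^{1/4}\,ds .$$
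Apply Hölder's inequality and (3) on each interval $[\ell/\kappa,(\ell+1)/\kappa]$. This gives
$$\int_0^\infty D(t+s)^{1/4}\,ds\le\kappa^{-3/4}\sum_{\ell\ge0}\big(\tfrac12e^{-2\ell}\lambda^2\big)^{1/4}\le2.2\,\lambda^{1/2}\kappa^{-3/4}.$$
Together with (5), we obtain
$$\|Q(Z_0)-Q(Z_\infty)\|_2\le50\,\lambda\sqrt{L/\kappa}. \tag{6}$$

**Step 4: the contradiction.** By Lemma 6.1(a), $F(Z_0)$ is orthogonal to $Q(Z_0)$. Using (4), (5) and (6),
$$\begin{aligned}\lambda&\le\|F(Z_0)-Q(Z_0)\|_2\\&\le\|F(Z_0)-F(Z_\infty)\|_2+\|F-Q\|_\gamma+\|Q(Z_\infty)-Q(Z_0)\|_2\\&\le\big(0.3+10L/\kappa+50\sqrt{L/\kappa}\big)\lambda\le0.81\,\lambda .\end{aligned}$$
This contradicts $\lambda>0$. ∎

## 8 The Entropy Lost at Small Times

The general bound $J(t)=O(n/t)$ is not integrable at zero. Log-concavity improves it. The argument below is in the spirit of the derivation of entropy bounds from a spectral gap in [BN12].

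**Lemma 8.1.** Let $X\in\mathbb R^n$ be isotropic and log-concave. For $0<t\le1/3$,
$$J(t)\le I(X_t)\le Cn\,t^{-2/3},\qquad S(X)-S(X_t)\le Cn\,t^{1/3}.$$
Moreover $S(X)\le Cn$.

*Proof.* Put $a(\sigma)=I(X+\sigma G)/n$. For $\sigma\le1$ we have $1/2\le a(\sigma)\le\sigma^{-2}$. The lower bound is the Cramér–Rao inequality, and the upper bound holds because independent summands decrease Fisher information.

Fix $\sigma\le1$. Let $Y,Y_1,\dots,Y_m$ be independent copies of $X+\sigma G$, with density $e^{-\Phi}$, and set
$$\Sigma=\frac{Y_1+\dots+Y_m}{\sqrt{m(1+\sigma^2)}}.$$
Since $\Phi$ is convex, every convex combination $A$ of copies of $Y$ satisfies $h(A)\le\mathbb E\Phi(A)\le h(Y)$, as observed in [CZ94]. The coefficients in $Y+\sigma\Sigma$ sum to at most $1+\sigma\sqrt m$. Hence
$$h(Y+\sigma\Sigma)\le h(Y)+n\sigma\sqrt m .$$
Let $G'$ be a further independent Gaussian vector. Theorems 2.4 and 2.5, with $I(Y+\sigma\Sigma)\le I(Y)$, give
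$$h(Y+\sigma G')\le h(Y+\sigma\Sigma)+Cn\sigma\sqrt{a(\sigma)/m}.$$
On the other hand, de Bruijn's identity and the monotonicity of $a$ give
$$h(Y+\sigma G')-h(Y)\ge\tfrac12n\sigma^2a(\sqrt2\sigma).$$
Combine these three inequalities and choose $m=\lceil\sqrt{a(\sigma)}\,\rceil$. The result is $\sigma a(\sqrt2\sigma)\le Ca(\sigma)^{1/4}$.

So $b(\sigma)=\sigma^{4/3}a(\sigma)$ satisfies $b(\sqrt2\sigma)\le C_0b(\sigma)^{1/4}$ for a universal $C_0\ge1$. Iterating,
$$b(\sigma)\le C_0^{4/3}\,b(2^{-\ell/2}\sigma)^{4^{-\ell}}\le C_0^{4/3}\big(2^{\ell/3}\sigma^{-2/3}\big)^{4^{-\ell}}.$$
Letting $\ell\to\infty$ gives $a(\sigma)\le C\sigma^{-4/3}$.

Finally, $I(X_t)=e^{2t}n\,a(\sigma)$ with $\sigma^2=e^{2t}-1\in[2t,1]$. This proves the first bound, and integration proves the second. The third follows because $S(X_{1/3})\le J(1/3)/2$. ∎

**Corollary 8.2.** If $X\in\mathbb R^n$ is log-concave and $r$-matching with $r\ge2$, then $S(X)\le Cn\,r^{-1/6}$.

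*Proof.* Put $t_0=10^7/\sqrt r$. If $t_0>1/3$, the bound $S(X)\le Cn$ suffices. Otherwise (1) gives (2) with $L=1/t_0$. By Theorem 7.1 and Lemma 8.1,
$$S(X)\le Cn\,t_0^{1/3}+500\,r^{-1/2}\cdot Cn\,t_0^{-2/3}\le C'n\,r^{-1/6}.\qquad∎$$

## 9 From Approximate to Exact Moments

Small moment errors can be cancelled by adding a little independent log-concave noise. Corrections by biorthogonal functions are used in one dimension in [DKS17].

**Lemma 9.1.** For every $r\ge2$ there is $\theta_r\in(0,1/r]$ with the following property. If $X\in\mathbb R^n$ is isotropic, log-concave and $(r,\theta_rn^{-r})$-matching, then some log-concave $r$-matching vector $X'$ satisfies $W_2(X,X')\le2\sqrt n/r$.

*Proof.* Let $H_\alpha(x)=\prod_iH_{\alpha_i}(x_i)$ be the monic Hermite polynomials, and put $\mu_\alpha=\mathbb EH_\alpha(X)$. By polarization, $|\mu_\alpha|\le C_r\theta_rn^{-r}$ for $1\le|\alpha|\le r$. Set $b=1/r$ and $a=\sqrt{1-b^2}$. Define $\nu_0=1$ and, recursively,
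$$\nu_\alpha=-\sum_{0\ne\beta\le\alpha}\binom\alpha\beta(a/b)^{|\beta|}\mu_\beta\,\nu_{\alpha-\beta}\qquad(1\le|\alpha|\le r).$$
Each sum has at most $2^r$ terms. By induction, $|\nu_\alpha|\le C_r\theta_rn^{-r}$ for $\alpha\neq0$.

For $1\le j\le r$, choose $\varphi_j\in C_c^\infty(\mathbb R)$ with $\int\varphi_jH_\ell\,d\gamma=\mathbf 1_{j=\ell}$ for $0\le\ell\le r$. This is possible because $H_0,\dots,H_r$ are linearly independent. The function $\varphi_0=1$ satisfies the same relations for $j=0$. Put
$$\psi(x)=\sum_{1\le|\alpha|\le r}\nu_\alpha\prod_i\varphi_{\alpha_i}(x_i).$$
There are at most $(2n)^r$ terms, and each depends on at most $r$ coordinates. So for $\theta_r$ small enough, $|\psi|\le1/2$ and $\|\nabla^2\psi\|_{\rm op}\le1/2$ everywhere. Then $(1+\psi)\gamma$ is a probability density. It is log-concave because
$$\nabla^2\log(1+\psi)\preceq\frac{\nabla^2\psi}{1+\psi}\preceq \mathrm{Id}.$$

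Let $Y$ have this density, independently of $X$. Then $\mathbb EH_\alpha(Y)=\nu_\alpha$ for $|\alpha|\le r$. The vector $X'=aX+bY$ is log-concave. The addition formula
$$H_\alpha(ax+by)=\sum_{\beta\le\alpha}\binom\alpha\beta a^{|\beta|}b^{|\alpha-\beta|}H_\beta(x)H_{\alpha-\beta}(y)$$
and the definition of $\nu_\alpha$ show that $\mathbb EH_\alpha(X')=0$ for $1\le|\alpha|\le r$. So $X'$ is $r$-matching. Since $X$ and $X'$ are isotropic, so is $Y$. Hence $\mathbb E|X-X'|^2=((1-a)^2+b^2)n\le2n/r^2$. ∎

## 10 Thin Shells of Nearly Gaussian Convex Bodies

**Lemma 10.1.** If $Y\in\mathbb R^m$ is isotropic and log-concave, then
$$\operatorname{Var}|Y|^2\le4m+Cm\,(S(Y)/m)^{1/3}.$$

*Proof.* Let $w_t$ and $J$ refer to the flow started at $Y$. Each coordinate $w_{t,i}$ of the score has mean zero. Integration by parts and Theorem 2.3 give
$$\mathbb E\,(Y_t)_i\,\varphi(Y_t)=\mathbb E\,\partial_i\varphi(Y_t)+\mathbb E\,w_{t,i}(Y_t)\varphi(Y_t)\le\big(1+C\|w_{t,i}(Y_t)\|_2\big)\|\nabla\varphi(Y_t)\|_2 .$$
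By Theorem 2.6, $\operatorname{Var}|Y_t|^2\le4(\sqrt m+C\sqrt{J(t)})^2$. Since $J$ is nonincreasing, $J(t)\le S(Y)/t$. Conditioning on $Y$ shows that $\operatorname{Var}|Y_t|^2\ge e^{-4t}\operatorname{Var}|Y|^2$. With $s=S(Y)/m$, we obtain
$$\operatorname{Var}|Y|^2\le4m\,e^{4t}\big(1+C\sqrt{s/t}\big)^2 .$$
Lemma 8.1 gives $s\le C$. Take $t=s^{1/3}$, or let $t\to0$ if $s=0$. ∎

For a convex body, the term $4m$ can be partly or fully cancelled by passing to the cone over the body. This device is familiar from [Kla18, CK26].

**Proposition 10.2.** Let $X$ be isotropic and uniform on a convex body $K\subset\mathbb R^k$. Let $U=\mathsf P_\Lambda X$, where $\Lambda$ has dimension $m\ge1$. Then
$$\frac{\operatorname{Var}|U|^2}m\le4\Big(1-\frac mk\Big)+C\Big(\frac{S(U)}m\Big)^{1/3}.$$

*Proof.* Let $R>0$ be independent of $X$, with density $s^ke^{-s}/k!$. The pair $(RX,R)$ has density proportional to $e^{-s}$ on the convex cone $\{(x,s):s>0,\ x\in sK\}$, so it is log-concave. Put $\xi=R/\sqrt{(k+1)(k+2)}$. Then
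$$\mathbb E\xi^2=1,\qquad\mathbb E\xi^4=\frac{(k+3)(k+4)}{(k+1)(k+2)}\ge1+\frac4{k+1},\qquad\mathbb E\xi^{-1}\le1+\frac2k .$$
The vector $Y=\xi U$ is isotropic and log-concave, and
$$\operatorname{Var}|Y|^2=\mathbb E\xi^4\,\big(\operatorname{Var}|U|^2+m^2\big)-m^2\ge\operatorname{Var}|U|^2+\frac{4m^2}{k+1}.$$
Conditioning on $\xi$ and using Jensen's inequality,
$$h(Y)\ge h(U)+m\,\mathbb E\log\xi\ge h(U)-m\log\mathbb E\xi^{-1}\ge h(U)-2 .$$
So $S(Y)\le S(U)+2$, and Lemma 10.1 gives
$$\frac{\operatorname{Var}|U|^2}m\le4-\frac{4m}{k+1}+C\Big(\frac{S(U)+2}m\Big)^{1/3}.$$
Apply this to the product body $K^\ell$ and the subspace $\Lambda^\ell$. Each of $k$, $m$, $S(U)$ and $\operatorname{Var}|U|^2$ is multiplied by $\ell$. Letting $\ell\to\infty$ proves the proposition. ∎

## 11 Putting the Pieces Together

Throughout this section, $\theta_r$ is the constant from Lemma 9.1.

**Theorem 11.1 (Main Theorem).** Let $X\in\mathbb R^n$ be isotropic and log-concave, and let $r\ge2$.

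(a) If $X$ is $(r,\theta_rn^{-r})$-matching, then $S(X)\le Cn\,r^{-1/6}$.

(b) Otherwise, some unit vector $u$ satisfies $S(\langle u,X\rangle)\ge c_rn^{-2r}$.

In particular, if $S(X)\ge\delta n$ with $0<\delta\le1$, then some one-dimensional marginal has relative entropy at least $c_\delta n^{-C/\delta^6}$.

*Proof.* (a) Take $X'$ from Lemma 9.1 and put $t=1/(3\sqrt r)$. Both $X_t$ and $X'_t$ are isotropic, and $W_2(X_t,X'_t)\le W_2(X,X')$. By Theorem 2.5 and Lemma 8.1,
$$S(X_t)-S(X'_t)=h(X'_t)-h(X_t)\le\sqrt{I(X_t)}\cdot2\sqrt n/r\le Cn\,r^{-5/6}.$$
Corollary 8.2 gives $S(X'_t)\le S(X')\le Cnr^{-1/6}$. Lemma 8.1 gives $S(X)-S(X_t)\le Cnr^{-1/6}$. Adding these three bounds proves (a).

(b) Choose $u$ and $j\le r$ violating the matching condition, and let $f$ be the density of $\langle u,X\rangle$. Relative entropy dominates $\int(\sqrt f-\sqrt\gamma)^2$. So the Cauchy–Schwarz inequality gives
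$$\theta_r^2n^{-2r}\le\Big(\int x^j(f-\gamma)\Big)^2\le\int x^{2j}(\sqrt f+\sqrt\gamma)^2\cdot\int(\sqrt f-\sqrt\gamma)^2\le C_r\,S(\langle u,X\rangle).$$

For the last claim, take $r=\lceil C'\delta^{-6}\rceil$ with $C'$ large enough to exclude case (a). ∎

**Theorem 11.2 (Convex bodies).** Let $X$ be isotropic and uniform on a convex body in $\mathbb R^k$, and let $r\ge4$. If $\Lambda$ has dimension $m\ge1$ and $\mathsf P_\Lambda X$ is $(r,\theta_rm^{-r})$-matching as a vector in $\Lambda$, then
$$m\le\big(\tfrac12+Cr^{-1/18}\big)k .$$
Consequently there are universal constants $r_0$ and $c>0$ such that, for every $k$ and every such $X$, some unit vector $u$ and some $j\le r_0$ satisfy
$$|\mathbb E\langle u,X\rangle^j-\mathbb Eg^j|\ge c\,k^{-r_0}\qquad\text{and}\qquad S(\langle u,X\rangle)\ge c\,k^{-2r_0}.$$

*Proof.* Let $U=\mathsf P_\Lambda X$. The average of $\langle u,U\rangle^4$ over unit vectors $u\in\Lambda$ is $3|U|^4/(m(m+2))$. The matching condition therefore gives
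$$\operatorname{Var}|U|^2\ge2m-\theta_rm^{2-r}\ge(2-1/r)\,m .$$
By Theorem 11.1(a), $S(U)/m\le Cr^{-1/6}$. Proposition 10.2 now reads
$$2-1/r\le4(1-m/k)+Cr^{-1/18},$$
which is the first claim. For a large universal $r=r_0$ it excludes $m=k$. So $X$ is not $(r_0,\theta_{r_0}k^{-r_0})$-matching, and the proof of Theorem 11.1(b) gives the entropy bound for the same $u$. ∎

**Theorem 11.3 (NGCA).** Let $X=(Z,\tilde X)\in\Gamma\oplus\Gamma^\perp=\mathbb R^n$ be isotropic, with $Z$ standard Gaussian and $\tilde X$ log-concave and independent of $Z$. Put $k=\dim\Gamma^\perp$, and let $\delta,\epsilon,\beta\in(0,1)$. Run Algorithm 1 with
$$r=\lceil C\delta^{-6}\rceil,\qquad\tau=c_rn^{-r},\qquad N=\lceil C_r\,n^{3r}/(\epsilon^2\beta)\rceil$$
for suitable constants. The running time is polynomial in $N$. With probability at least $1-\beta$, all of the following hold.

1. $\|\mathsf P_\Gamma\mathsf P_V\|_F\le\epsilon$. In particular $\dim V\le k$.
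2. $S(\mathsf P_\Lambda X)\le\delta\dim\Lambda$ for every subspace $\Lambda\subseteq V^\perp$.
3. If $1\le m\le k$ and every $m$-dimensional $\Lambda\subseteq\Gamma^\perp$ has $S(\mathsf P_\Lambda X)>\delta m$, then $\dim V>k-m$. For $m=1$ this gives $\|\mathsf P_V-\mathsf P_{\Gamma^\perp}\|_F\le\sqrt2\,\epsilon$.
4. If $\tilde X$ is uniform on a convex body, then $\dim V\ge(\frac12-C\delta^{1/3})k$.

*Proof.* Let $\bar M=\mathbb EM(X)$. Near the origin, $\mathbb Ee^{\langle s,X\rangle-|s|^2/2}$ is finite and depends only on $\mathsf P_{\Gamma^\perp}s$. Hence $\mathsf P_\Gamma\bar M=0$.

Each entry of $M(X)$ is a Hermite polynomial of degree at most $r$, and so has second moment at most $C_r$. Thus $\mathbb E\|\hat M-\bar M\|_F^2\le C_rn^r/N$. By Markov's inequality, $\|\hat M-\bar M\|_F\le\epsilon\tau$ with probability at least $1-\beta$. We work on this event.

Since $\tau^2\mathsf P_V\preceq\hat M\hat M^T$, we have $\|\mathsf P_\Gamma\mathsf P_V\|_F\le\|\mathsf P_\Gamma\hat M\|_F/\tau\le\epsilon$. As $\epsilon<1$, the subspaces $V$ and $\Gamma$ meet only at zero. This proves 1.

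For a unit vector $u\perp V$ we have $|u^T\bar M|\le2\tau$. Since $\langle\mathsf H_j(x),u^{\otimes j}\rangle=H_j(\langle u,x\rangle)$, it follows that $|\mathbb EH_j(\langle u,X\rangle)|\le2\tau$ for $1\le j\le r$. So for $c_r$ small enough, $\mathsf P_\Lambda X$ is $(r,\theta_rn^{-r})$-matching for every $\Lambda\subseteq V^\perp$. It is also isotropic and log-concave. Theorem 11.1(a), applied in $\Lambda$, proves 2.

The subspace $\Lambda_0=\Gamma^\perp\cap V^\perp$ has dimension at least $k-\dim V$. Under the hypothesis of 3, part 2 forces $\dim\Lambda_0<m$. If $m=1$, then $\dim V=k$, and so $\|\mathsf P_V-\mathsf P_{\Gamma^\perp}\|_F^2=2\|\mathsf P_\Gamma\mathsf P_V\|_F^2$. This proves 3. Applying Theorem 11.2 to $\tilde X$ and $\Lambda_0$ proves 4. ∎

## Appendix A Limits of the Results

**Log-concavity cannot be dropped.** By Carathéodory's theorem, there is an $r$-matching vector $Y\in\mathbb R^n$ with at most $(n+1)^r$ values. Then $X=(Y+G)/\sqrt2$ is $r$-matching and has a smooth density. But $h(X)\le h(G/\sqrt2)+r\log(n+1)$, so
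$$S(X)\ge\tfrac n2\log2-r\log(n+1).$$

**The bound in Theorem 11.1 cannot be smaller than $cn\,r^{-8}$.** Let $r\ge2$, and let $\xi$ take the nodes $x_1,\dots,x_r$ of Gauss–Hermite quadrature with their weights $p_i$. This variable matches $2r-1$ moments. The error formula for Gauss quadrature gives $\mathbb Ee^{s\xi}\le e^{s^2/2}$, and hence $p_i\le e^{-x_i^2/2}$.

Put $\sigma=1/(100r)$ and $a=\sqrt{1-\sigma^2}$. The density of $a\xi+\sigma g$ is $f\gamma$, where
$$f(x)=\frac1\sigma\sum_ip_i\,e^{x_i^2/2}\,e^{-(ax-x_i)^2/(2\sigma^2)}.$$
Thus $|f''|\le r/\sigma^3$. For $\varepsilon=\sigma^3/(2r)$, the density $(1-\varepsilon+\varepsilon f)\gamma$ is therefore log-concave, and it is $r$-matching.

The intervals of radius $2\sigma$ around the points $ax_i$ show that $f\gamma$ has total variation distance at least $1/2$ from $\gamma$. By Pinsker's inequality, the mixture has relative entropy at least $\varepsilon^2/2=cr^{-8}$. Now take $n$ independent copies.

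**The constant $1/2$ in Theorem 11.2 is sharp.** Let $\alpha>0$, $1\le m\le(1/2-\alpha)k$ and $\ell=k-m$. The function $e^{-|x|^2/(2\ell)}$ is concave on the ball $|x|\le\sqrt\ell$. So
$$K=\big\{(x,y)\in\mathbb R^m\times\mathbb R^\ell:\ |x|\le\sqrt\ell,\ |y|\le e^{-|x|^2/(2\ell)}\big\}$$
is a convex body. Its marginal on $\mathbb R^m$ is the standard Gaussian conditioned on $|x|^2\le\ell$.

Since $\ell-m\ge2\alpha k$, the conditioning removes mass at most $e^{-c\alpha^2k}$. After rescaling $x$ and $y$ to make $K$ isotropic, the marginal is $(r,C_re^{-c'\alpha^2k})$-matching for large $k$. For fixed $r$ and $\alpha$, this error is eventually smaller than $\theta_rm^{-r}$.
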